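# A Short Proof of the Optimal Consensus Weights on Branches of a Connected Sensor Network, with a Correction for Palm Branches

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jafarizadeh and Jamalipour gave optimal symmetric weights for distributed consensus averaging on five types of branches. Except on the attaching edge, these weights do not depend on the rest of the network. This paper treats all five types by one short argument that uses no semidefinite programming. For path, lollipop, semi-complete and ladder branches of any connected network, it proves that some optimal weight matrix carries the stated weights. For a palm branch with $k\ge2$ leaves the unrestricted claim is false: the stated weights are optimal if and only if the optimal convergence factor of the network is at least $k/(k+1)$. The proof tunes the attaching edge until two extreme eigenvalues are opposite, and then uses their eigenvectors as test vectors.**

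## I. INTRODUCTION

In distributed consensus averaging, every sensor repeatedly replaces its value by a weighted combination of its own value and those of its neighbors. The Fastest Distributed Consensus (FDC) problem asks for the symmetric real weights that minimize the second largest eigenvalue modulus (SLEM) of this iteration [2].

An optimal weight usually depends on the whole network. The main theorem of Jafarizadeh and Jamalipour [1] states that path, lollipop, semi-complete, ladder and palm branches are exceptions. It gives explicit weights for their edges, apart from the edge that attaches the branch.

The derivation in [1] starts with unknown weights and solves the slackness conditions of a semidefinite program for them, one stage at a time. Here the claimed weights are inserted first. The only remaining unknown is the weight of the attaching edge, and the intermediate value theorem supplies it. A change of signs in one recurrence then proves optimality. No eigenvector or characteristic polynomial has to be computed for this proof.

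The statement in [1] needs two qualifications, and examples below show that both are unavoidable. First, optimal weights need not be unique, so the assertion is that *some* optimal matrix has the stated weights. Second, the palm weights are optimal only under a condition on the number of leaves, which is determined exactly. The other four types need no condition.

Section II reviews earlier work and Section III sets up the problem. Section IV states the results, Section V gives the examples, and Section VI contains the proofs. Section VII concludes.

## II. RELATED WORKS

Xiao and Boyd [2] expressed the FDC problem as a semidefinite program, and Boyd, Diaconis and Xiao [3] did the same for Markov chains. For a path with nothing attached, the optimality of the weight $1/2$ was proved in [4] by an explicit certificate. Fill and Kahn [5] studied the path through comparison inequalities. Reduction by symmetry is developed in [6].

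In [1] the calculation is written out for the semi-complete branch. It takes the dual matrix to have rank one and divides by coordinates that are tacitly assumed to be nonzero. The same method is applied to chains of rhombi in [7] and to stars in [8].

The closest later work is Jafarizadeh's study [9] of reversible Markov chains, where the matrix must be nonnegative and the equilibrium distribution is arbitrary. That variant is not considered here. The paper unifies several branches as clique lifts of a path, and it imposes side conditions in its palm result. Its derivation again uses Fourier bases, the dual program and complementary slackness.

Several ingredients below come from these works. The weights are those of [1], and the description by layers corresponds to the clique lifts of [9]. The separation of vectors constant on layers is the standard reduction of [6]. Lemma 1 is weak duality, and its pair of vectors appears in equations (7) and (8) of [1]. The sign symmetry of a tridiagonal system with zero diagonal is classical. The contribution here is to construct the pair by balancing the attaching edge, which removes the need for strong duality and for solving the slackness conditions.

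## III. PRELIMINARIES

### A. Distributed Consensus Averaging

Let $\mathcal G$ be a connected graph with $N\ge2$ nodes. Real edge weights $w_{uv}=w_{vu}$, of either sign, define a symmetric *weight matrix* $W$ by

$$(Wx)_v=x_v+\sum_{u\sim v}w_{uv}(x_u-x_v). \tag{1}$$

Its quadratic form is

$$x^TWx=\|x\|^2-Q_W(x),\qquad Q_W(x)=\sum_{\text{edges }uv}w_{uv}(x_u-x_v)^2. \tag{2}$$

The number $\mathrm{SLEM}(W)$ is the operator norm of $W$ on $\mathbf 1^\perp$. Its sublevel sets are compact, so it has a minimum $s^*$. A matrix attaining $s^*$ is called *optimal*. Small equal positive weights show that $s^*<1$.

### B. Layered Branches

A *layered branch* consists of disjoint nonempty node sets $V_1,\dots,V_\ell$, attached to a further node $r$. Put $V_{\ell+1}=\{r\}$ and $n_i=|V_i|$. The edges meeting $V_1\cup\dots\cup V_\ell$ are the *branch edges*. They are required to be exactly the following, for $1\le i\le\ell$:

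- all edges between $V_i$ and $V_{i+1}$, which form *bundle* $i$;
- either all or none of the edges inside $V_i$.

A layer containing all its internal edges is a *clique layer*. This includes every layer with one node. The rest of the network is arbitrary.

### C. A Two-Vector Bound

**Lemma 1.** *Let $M$ and $W$ be weight matrices. Let $x,y\perp\mathbf 1$, not both zero, satisfy $Mx=sx$ and $My=-sy$. If $|x_u-x_v|=|y_u-y_v|$ on every edge where the weights of $M$ and $W$ differ, then $s\le\mathrm{SLEM}(W)$.*

*Proof.* By (2),

$$s(\|x\|^2+\|y\|^2)=x^TMx-y^TMy=x^TWx-y^TWy\le \mathrm{SLEM}(W)(\|x\|^2+\|y\|^2).\qquad\blacksquare$$

## IV. OPTIMAL WEIGHTS

This section states the results. They are proved in Section VI.

### A. Layered Branch

Given any weight matrix $W$, define $W_t$ by keeping the weights outside the branch and giving every edge of bundle $i$ the weight

$$c_i=\frac1{n_i+n_{i+1}}\quad(1\le i<\ell),\qquad c_\ell=t. \tag{3}$$

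Give the edges inside $V_i$ an arbitrary common weight $b_i$, with $b_i=0$ if there are none. With $n_0=c_0=0$, put

$$\mu_i=1-n_{i-1}c_{i-1}-n_{i+1}c_i-n_ib_i. \tag{4}$$

**Theorem 1.** *For every layered branch and every weight matrix $W$, there are real numbers $t$ and $s$, independent of the $b_i$, such that $s\le\mathrm{SLEM}(W)$ and*

$$\mathrm{SLEM}(W_t)=\max\big(\{s\}\cup\{|\mu_i|:n_i\ge2\}\big).$$

### B. Path, Lollipop, Semi-Complete & Ladder Branches

**Corollary 2.** *If all layers are cliques, some optimal matrix has weight $1/(n_i+n_{i+1})$ on every edge of bundle $i$, for all $i<\ell$. Inside a layer with $n_i\ge2$, any common weight $b_i$ with $|\mu_i|\le s^*$ may be used, in particular the one giving $\mu_i=0$.*

Four of the branches of [1] are of this kind. In the table each run of ones is nonempty, so bundle $\ell$ is the single attaching edge. All other path edges have weight $1/2$.

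| Branch | Layer sizes $n_1,\dots,n_\ell$ | Remaining weights |
|---|---|---|
| Path | $1,\dots,1$ | none |
| Lollipop on $K_m$ | $m-1,1,\dots,1$ | $\frac1m$ on every edge of $K_m$ |
| Semi-complete, with $m-2$ inner nodes | $1,\dots,1,m-2,1,\dots,1$ | $\frac1{m-1}$ between inner and outer nodes; $\frac{m-3}{(m-1)(m-2)}$ between inner nodes |
| Ladder | $1,\dots,1,2,\dots,2,1,\dots,1$ | $\frac14$ between levels; $\frac13$ on the four bridges; any rung weights with $\lvert\mu_i\rvert\le s^*$ |

These are the weights stated in [1], and the condition on the rungs is condition (20) there. Since the layer sizes are arbitrary, serial combinations of these branches are covered too.

### C. Palm Branch

A palm of order $(m,k)$ has $k$ leaves joined to a center, and a path of $m\ge1$ edges from the center to $r$. Its layer sizes are $k,1,\dots,1$, with no edges inside $V_1$. For $k=1$ it is a path branch.

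**Corollary 3.** *Let $k\ge2$. An optimal matrix with weight $1/(k+1)$ on the leaf edges, and $1/2$ on all path edges but the last, exists if and only if*

$$s^*\ge\frac{k}{k+1}. \tag{5}$$

*If $m^2\ge5(k+1)$, then (5) holds whatever the rest of the network is.*

If several branches have disjoint edge sets, and each palm with $k\ge2$ satisfies (5), one optimal matrix realizes Corollaries 2 and 3 on all of them.

### D. Uniqueness

The following supplement is not needed for optimality. It shows that the bundle weights are forced on average, unless the branch has slack.

**Proposition 4.** *Let $\ell\ge2$. Suppose that all layers are cliques, or that the branch is a palm satisfying (5) strictly. Then exactly one of the following holds:*

*(a) Every optimal matrix has average weight $1/(n_i+n_{i+1})$ on bundle $i$, for all $i<\ell$.*

*(b) Some optimal matrix stays optimal under all sufficiently small changes of its branch weights.*

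In [1] the weights are taken to be constant on each bundle. Under that convention, (a) determines every weight in these bundles.

## V. EXAMPLES

### A. Palms for Which the Stated Weights Are Not Optimal

The star $K_{1,3}$ is a palm of order $(1,2)$ attached to a single node. Weight $2/5$ on every edge gives the spectrum $1,\frac35,\frac35,-\frac35$. The leaf weight $1/3$ of [1] produces the larger eigenvalue $2/3$.

In fact, for any fixed $m$ and any fixed rest of the network, (5) fails for all large $k$. Let $\mathcal G'$ be the network without the $k$ leaves, and let it have $N'$ nodes. Give its edges weight $1/(4N')$, and give the leaf edges weight $3/(2k)$. An unweighted Laplacian on $n$ nodes has norm at most $n$, so for $k\ge12$,

$$Q_W(x)\le\Big(\frac14+\frac{3(k+1)}{2k}\Big)\|x\|^2\le\frac{15}8\|x\|^2 .$$

Thus all eigenvalues are at least $-7/8$. Vectors supported on the leaves with sum zero have eigenvalue $1-3/(2k)$.

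A vector $x\perp\mathbf 1$ orthogonal to those vectors has a common value $a$ on the leaves. Then $Q_W(x)$ is a positive definite form in the variables $x_v-a$, $v\in\mathcal G'$, and this form does not depend on $k$. Hence $Q_W(x)\ge\gamma\|x-a\mathbf 1\|^2\ge\gamma\|x\|^2$, with $\gamma>0$ independent of $k$. For large $k$ it follows that

$$s^*\le\mathrm{SLEM}(W)=1-\frac3{2k}<\frac k{k+1}.$$

### B. A Path Branch with Nonunique Optimal Weights

Join a node $r$ to the two middle nodes of a path on eight nodes, and attach a path branch with two nodes to $r$. Put weight $1/3$ on the edges of the triangle and $1/2$ elsewhere.

Vectors that are odd under the reflection of the long path vanish on $r$ and on the branch. On them, $W$ acts as it does on the eight-node path with all weights $1/2$. The eigenvalues are $\pm\cos(\pi/8)$ and $\pm\cos(3\pi/8)$.

An even vector is described by seven consecutive values. On their six differences, $W$ acts by a tridiagonal matrix with zero diagonal, whose opposite off-diagonal entries have products $\frac14,\frac14,\frac16,\frac13,\frac14$. The corresponding eigenvalues therefore satisfy

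$$96\lambda^6-120\lambda^4+36\lambda^2-1=0.$$

This polynomial alternates in sign at $\lambda^2=0,\frac14,\frac12,\frac45$. So all its roots have $\lambda^2<\frac45<\cos^2(\pi/8)$.

The odd eigenvectors for $\pm\cos(\pi/8)$ can be scaled to have absolute difference $\sin(j\pi/8)$ on the $j$-th edge of the long path. By oddness, their absolute differences then agree on every edge. Lemma 1 shows that $W$ is optimal.

A small change of the branch weights leaves the odd eigenvalues fixed and keeps the six nontrivial even eigenvalues smaller in modulus. So alternative (b) occurs.

## VI. PROOF OF THE RESULTS

### A. Layered Branch: Proof of Theorem 1

Let $U$ be the space of vectors in $\mathbf 1^\perp$ that are constant on each layer. Its orthogonal complement in $\mathbf 1^\perp$ is spanned by the vectors with sum zero supported on a single layer $V_i$. By (1), $W_t$ multiplies such a vector by $\mu_i$. Hence $U$ is invariant, and it suffices to find $t$ for which the norm $s$ of $W_t|_U$ is at most $\mathrm{SLEM}(W)$. This restriction does not involve the $b_i$.

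For $x\in U$, write $x_i$ for its value on $V_i$. Put $d_i=d_i(x)=x_{i+1}-x_i$ for $1\le i\le\ell$, and $d_0=0$.

*Step 1: balance the last bundle.* On $U$,

$$x^TW_tx=x^TW_0x-t\,n_\ell\,d_\ell(x)^2 .$$

Let $h\in U$ be the indicator of $V_1\cup\dots\cup V_\ell$ minus its mean. Since $d_\ell(h)\neq0$, the smallest eigenvalue of $W_t|_U$ tends to $-\infty$ as $t\to+\infty$, while the largest stays bounded above. As $t\to-\infty$, the largest tends to $+\infty$, while the smallest stays bounded below.

By continuity their sum vanishes at some $t$. Fix this $t$. The extreme eigenvalues are then $s$ and $-s$. Choose corresponding eigenvectors $x,y\in U$.

*Step 2: compare their differences.* By (1), an eigenvector in $U$ with eigenvalue $\lambda$ satisfies

$$\lambda x_i=x_i+n_{i+1}c_id_i-n_{i-1}c_{i-1}d_{i-1}\qquad(1\le i\le\ell).$$

Subtract equation $i$ from equation $i+1$. The coefficient of $d_i$ on the right is $1-(n_i+n_{i+1})c_i$, which is zero by (3). Thus

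$$\lambda d_i=n_{i-1}c_{i-1}d_{i-1}+n_{i+2}c_{i+1}d_{i+1}\qquad(1\le i<\ell). \tag{6}$$

Consequently both $d_i(x)$ and $(-1)^id_i(y)$ solve (6) with $\lambda=s$.

The solutions $(d_1,\dots,d_\ell)$ form a space of dimension at most one. If $t\ne0$ or $\ell=1$, this is because $d_1$ determines the solution.

If $t=0$ and $\ell\ge2$, then $W_0h=h$, so $s\ge1$. Take absolute values in (6) and add the resulting inequalities. On the right, $|d_j|$ has coefficient at most $(n_j+n_{j+1})c_j=1$ for $1<j<\ell$, at most $n_1c_1<1$ for $j=1$, and zero for $j=\ell$. This forces $d_1=0$. Then (6) gives $d_j=0$ for all $j<\ell$, so $d_\ell$ determines the solution.

*Step 3: conclude.* By Step 2, $x$ and $y$ can be replaced by scalar multiples, not both zero, such that $d_i(x)=(-1)^id_i(y)$ for all $i\le\ell$. Their absolute differences then agree on every branch edge. Since $W_t$ and $W$ have the same weights on all other edges, Lemma 1 gives $s\le\mathrm{SLEM}(W)$. $\blacksquare$

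### B. The Five Branches: Proof of Corollaries 2 and 3

Apply Theorem 1 to an optimal $W$. Then $W_t$ is optimal whenever $|\mu_i|\le s^*$ for all layers with $n_i\ge2$. In a clique layer, $b_i$ can be chosen to give $\mu_i=0$. This proves Corollary 2, and the table follows from (3) and (4).

In a palm, the only relevant $\mu_i$ is $\mu_1=k/(k+1)$, so (5) is sufficient. It is necessary because every matrix with leaf weight $1/(k+1)$ has this eigenvalue on $\mathbf 1^\perp$.

Now let $m^2\ge5(k+1)$. Give the $m$ one-node layers of the palm the values $z_j=\cos\big((j-\frac12)\pi/m\big)$, $1\le j\le m$, which sum to zero. Extend by $z_1$ on the leaves and by $z_m$ on the rest of the network, and subtract the mean. The resulting vector in $U$ has squared norm at least $\sum z_j^2$, and its value of $Q_{W_t}$ is $(1-\cos(\pi/m))\sum z_j^2$. Therefore

$$s^*\ge s\ge\cos\frac\pi m\ge1-\frac5{m^2}\ge\frac k{k+1}.$$

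Finally, passing from $W$ to $W_t$ changes only the weights of branch edges. Branches with disjoint edge sets can therefore be treated one after another. $\blacksquare$

### C. Uniqueness: Proof of Proposition 4

Alternatives (a) and (b) exclude each other. Assume that (b) fails. Then every optimal matrix has an eigenvector for $s^*$ or $-s^*$ that is not constant on $V_1\cup\dots\cup V_{\ell+1}$. Otherwise a small change of the branch weights would preserve these eigenspaces and keep the other eigenvalues on $\mathbf 1^\perp$ inside $(-s^*,s^*)$.

Let $W$ be optimal, and take the optimal $W_t$ constructed above, with $\mu_i=0$ in the clique layers of size at least two. Their average is also optimal. Let $x$ be a unit eigenvector of the average of the kind just described, with eigenvalue $\lambda=\pm s^*$. The numbers $x^TWx$ and $x^TW_tx$ lie in $[-s^*,s^*]$ and have average $\lambda$. Both therefore equal $\lambda$, and

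$$Wx=W_tx=\lambda x .$$

Since $\ell\ge2$, the graph is not complete, so $s^*>0$. Thus $|\mu_i|<s^*$ whenever $n_i\ge2$, which gives $x\in U$ and $s=s^*$. Also $t\ne0$, because $s<1$. As the $d_i(x)$ are not all zero, (6) gives $d_1(x)\ne0$.

Fix $i<\ell$ and put $A=V_1\cup\dots\cup V_i$. Sum the identity $Wx=W_tx$ over $A$. By (1), the two matrices have the same total weight on bundle $i$, provided that $d_i(x)\ne0$.

Suppose that $d_i(x)=0$, so that $i\ge2$. Let $z$ be the vector on $A$ that is constant on layers, has sum zero, and has differences $(\lambda/s)^jd_j(x)$ for $j<i$. Let $W_A$ be the weight matrix on the subgraph induced by $A$, with the edge weights of $W_t$. By (6), $W_Az-sz$ has zero differences. It also has sum zero, so $W_Az=sz$.

Extend $z$ to the network by the constant $z_i$ and subtract the mean. This gives $\tilde z\in U$ with

$$Q_{W_t}(\tilde z)=(1-s)\|z\|^2,\qquad \|\tilde z\|^2=\|z\|^2+|A|\Big(1-\frac{|A|}N\Big)z_i^2 .$$

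Since $Q_{W_t}(\tilde z)\ge(1-s)\|\tilde z\|^2$, it follows that $z_i=0$. The equations $W_Az=sz$ on $V_i,V_{i-1},\dots,V_2$ now give $z=0$, contradicting $d_1(x)\ne0$. Hence (a) holds. $\blacksquare$

## VII. CONCLUSION

The branch weights of [1] have a common explanation. The weight $1/(n_i+n_{i+1})$ removes the diagonal term from the recurrence for differences between layers. Once the attaching edge is balanced, two extreme eigenvectors certify optimality. This proves the result for path, lollipop, semi-complete and ladder branches of every connected network.

A palm with $k\ge2$ leaves has the additional eigenvalue $k/(k+1)$, and its stated weights are optimal exactly when this does not exceed $s^*$. The optimal palm weights in the opposite case are not determined here.
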